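\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\ii{\mathrm{i}}
\def\e{\varepsilon}
\def\HH{\mathcal{H}}
\def\II{\mathcal{I}}

\begin{document}

\title{On the Price of a Fixed Bonus Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\textsc{Abstract}}:
\begin{quote}
A decision maker (DM) invests equal amounts through $k$ firms and divides a fixed bonus among them according to their returns. Returns lie in a known bounded interval, but the firms' opportunities may differ and are unknown to her. She maximizes the expected utility of the average return. We prove that her minimax loss, over non-trivial bonus plans and at the best equilibrium, is exactly twice the uniform distance from her objective to the sums of functions that each omit one firm. For a concave Lipschitz utility this loss is $O(1/(k\log k))$. For such utilities we also construct a plan under which, whenever the firms choose portfolios of finitely many assets, \emph{every} mixed or correlated equilibrium loses $O(\log\log k/(k\log k))$. If the utility has an interior kink, this is optimal up to the factor $\log\log k$: every non-trivial plan, continuous or not, has such a market in which every equilibrium loses $\Omega(1/(k\log k))$.
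\end{quote}

\noindent\emph{Journal of Economic Literature} classification numbers: C72, D47, D82, G11, G23.

\medskip
\noindent Keywords: Bonus plans; Decentralized investment; Risk aversion; Budget balance; Market design.

\section{Introduction}

An investor who hires several managers cares about the risk of their combined position. She would like one manager to offset the exposure of another. If she rewards them from a fixed pool, however, a reward to one manager for a good combination is a penalty to the others for the same combination.

\cite{LL15} study fixed pools for a risk-neutral decision maker (DM). They show that, once the range of returns is known, a plan that is linear in the differences between returns aligns the firms with the DM. They leave open what can be done for a DM who also cares about risk. We address this question for a DM who maximizes the expected utility $u$ of the average return of $k$ firms. Returns lie in a known interval, normalized to $[0,1]$. The firms may have different and arbitrarily correlated opportunities, and one plan has to serve in all markets.

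We first determine the smallest loss that the DM can guarantee. Like Lagziel and Lehrer, we begin by judging a plan by its best equilibrium, and we exclude plans that give no incentives. The minimax loss is then exactly twice the distance from the DM's objective to the sums of functions that each omit one firm (Theorem \ref{T:formula}). It vanishes if and only if $u$ is a polynomial of degree less than $k$. For the usual logarithmic, power and exponential utilities it equals
\[
2^{1-k}\Big|\sum_{j=0}^k(-1)^j\binom kj u(j/k)\Big|
\]
(Theorem \ref{T:closed}). For every concave Lipschitz utility it is $O(1/(k\log k))$.

A guarantee for the best equilibrium is of limited use to a DM who does not know the market and so cannot coordinate the firms. Our main result removes this dependence in \emph{portfolio markets}, where each firm mixes finitely many assets. For every concave Lipschitz $u$ we construct one plan under which all mixed and correlated equilibria of all portfolio markets lose
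\[
O\Big(\frac{\log\log k}{k\log k}\Big)
\]
(Theorem \ref{T:upper}). The plan gives all firms almost the same marginal reward. This reward depends on the total return and also on the empirical distribution of the individual returns. For comparison, approximating a kinked $u$ by a polynomial of degree less than $k$ already costs order $1/k$.

Finally, we prove that this guarantee is optimal up to the factor $\log\log k$ whenever $u$ has an interior kink, as it does for a DM who is averse to missing a target. Every non-trivial plan then has a portfolio market in which every equilibrium loses $\Omega(1/(k\log k))$ (Theorem \ref{T:lower}). The plan need not be continuous, symmetric or monotone.

\subsection{Related literature}

The model is that of \cite{LL15}; see also \cite{LL18}, where the investor's utility depends on total expected earnings. We bound the returns because \cite{LL15} show that, with unbounded returns and two firms, there is no universal plan even for a risk-neutral DM. The problem of coordinating several managers goes back to \cite{Sharpe}, and \cite{BBK} study it with benchmarks in a parametric market. Contracts for unknown action sets are studied by \cite{Carroll}, whose proof, like that of Theorem \ref{T:formula}, rests on a separation argument.

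The conflict between a fixed budget and efficiency is classical \citep{GL,Holmstrom}. The plans used in Theorem \ref{T:formula} are balanced schemes in the sense of \cite{Groves}, and they induce potential games \citep{MS}. The converse half of that theorem is a quantitative analogue of the Green--Laffont characterization. The alternating-sum test in Theorem \ref{T:closed} is that of \cite{Walker}, and the possibility of balancing quadratic objectives with three agents is known from \cite{LM}. Approximation by sums of functions of fewer variables was studied by \cite{DS} and \cite{Golomb}. The first-order argument for correlated equilibria in Lemma \ref{L:foc} follows \cite{Neyman}.

The closest technical work concerns redistribution in the public project problem \citep{Naroditskiy,Guo19}. There one approximates a kinked function of a sum by functions that each omit one variable. Using complex analysis, \cite{Guo26} obtains a mechanism with efficiency ratio $1-O(1/\log\log k)$ for $k$ agents. Our estimate \eqref{E:kink} is an approximation bound of the same kind, with rate $1/\log k$. Uniform approximation alone gives neither of our results on portfolio markets. To control all equilibria we need the marginal rewards of the firms to agree with one another and to satisfy one-sided constraints. For the lower bound we must deal with arbitrary plans and with firms that can choose intermediate portfolios.

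\subsection{Outline of the paper}

Section \ref{S:example} shows the difficulty with two firms. Section \ref{S:model} defines the model. Section \ref{S:main} contains the results: the exact loss in Subsection \ref{S:exact}, the plans for concave utilities in Subsection \ref{S:upper}, and the lower bound in Subsection \ref{S:lower}. Section \ref{S:conclusion} concludes.

\section{A motivating example: two firms and a hedge}\label{S:example}

Let $u(y)=y-y^2/2$, and let $Z$ equal $0$ or $1$ with equal probabilities. One firm holds $Z$. The other can either copy it or hedge it by holding $1-Z$. Copying gives the DM an expected utility of $1/4$, and hedging gives her $3/8$. There are two such markets, according to which firm has the choice, and the DM does not know which one she faces. Let $f_i(r_1,r_2)$ be the share of Firm $i$, so that $f_1+f_2=1$.

\begin{lemma}
Under every bonus plan, copying is an equilibrium in at least one of the two markets.
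\end{lemma}

\begin{proof}
When Firm $i$ has the choice, its gain from hedging is
\[
\tfrac12\big[f_i(0,1)+f_i(1,0)-f_i(0,0)-f_i(1,1)\big].
\]
The gains of the two firms sum to zero, so one of them is not positive.
\end{proof}

The obstacle is the term $r_1r_2$ in the DM's objective, which involves all the firms. With three firms, each term of a quadratic objective omits some firm, and that firm can finance the corresponding reward without having its own incentives changed. The rest of the paper determines how far this idea goes for other utilities.

\section{The model}\label{S:model}

There are $k\ge2$ firms. Let $Q=[0,1]^k$ be the set of return vectors, and write $S=S(r)=\sum_jr_j$. The DM has a continuous objective $W:Q\to\R$. Except in Theorem \ref{T:formula} and Lemma \ref{L:foc}, we take $W=u(S/k)$ for a continuous utility $u:[0,1]\to\R$.

A \emph{market} consists of a probability space and, for each firm $i$, a non-empty set $A_i$ of $[0,1]$-valued random variables that is compact in $L^\infty$. The random variables need not be discrete. It is a \emph{portfolio market} if every $A_i$ is the convex hull of finitely many random variables, called assets.

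A \emph{bonus plan} is a Borel function $f:Q\to[0,1]^k$ with $\sum_if_i=1$. In a given market it defines a game in which Firm $i$ chooses $X_i\in A_i$ and receives $E[f_i(X)]$. An \emph{equilibrium} is a Nash equilibrium, possibly mixed. All randomization, including that of a correlated equilibrium, is independent of the state. The \emph{loss} of a profile $X$ is
\[
\max_{Y\in A_1\times\dots\times A_k}E[W(Y)]-E[W(X)],
\]
and the loss of a random profile is its expected loss.

Under a constant plan every profile is an equilibrium, including the optimal one. Plans of this kind must be excluded when we consider best equilibria.

\begin{definition}
A bonus plan is \emph{trivial} if $f_i(\cdot,r_{-i})$ is constant almost everywhere, for every $i$ and every $r_{-i}$. The \emph{minimax loss} is
\[
R_k(W)=\inf_{f\text{ non-trivial}}\ \sup_{\text{markets}}\ \inf_{\text{equilibria}}\ \mathrm{loss},
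\]
where $\inf\emptyset=\infty$. We write $R_k(u)$ when $W=u(S/k)$.
\end{definition}

Let $\HH$ be the space of functions $\sum_ih_i(r_{-i})$ with continuous $h_i$, and put
\[
d(W)=\inf_{P\in\HH}\|W-P\|_\infty .
\]
For complex-valued functions we allow complex $h_i$. Since $d$ is a seminorm dominated by the uniform norm, $d(\int W_t\,d\nu)\le\int d(W_t)\,d\nu$ for Bochner integrals in $C(Q)$ with respect to a positive measure $\nu$.

\begin{remark}\label{R:cont}
If $W$ is continuous, dropping the continuity of the $h_i$ does not change $d(W)$. Indeed, multi-affine interpolation on a product grid does not increase the uniform norm. It turns any function of $r_{-i}$ into a continuous function of $r_{-i}$, and it reproduces $W$ in the limit as the mesh tends to zero.
\end{remark}

\section{Main results}\label{S:main}

\subsection{The minimax loss}\label{S:exact}

\begin{theorem}\label{T:formula}
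For every $k\ge2$ and every continuous $W:Q\to\R$, we have $R_k(W)=2d(W)$. The upper bound holds with pure equilibria.
\end{theorem}

\begin{proof}
Let $P=\sum_ih_i\in\HH$ be non-constant; such functions are dense in $\HH$. For small $\lambda>0$,
\begin{equation}\label{E:groves}
f_i=\frac1k+\lambda\,(P-kh_i)
\end{equation}
is a non-trivial bonus plan. In any market, a profile that maximizes $E[P]$ exists and is an equilibrium. Its loss is at most $2\|W-P\|_\infty$. Hence $R_k(W)\le2d(W)$.

Conversely, let $f$ be a non-trivial plan such that, in every market, the infimum of the equilibrium losses is at most $\e$. Fix $i$. For a triple $t=(x,y,z)\in[0,1]^2\times[0,1]^{k-1}$, with $z$ the returns of the other firms, put
\[
a(t)=W(y,z)-W(x,z)-\e,\qquad b(t)=f_i(y,z)-f_i(x,z).
\]
A finitely supported distribution on triples defines a market in which Firm $i$ chooses between $x$ and $y$ and the others have no choice. If $E[b]<0$, then choosing $x$ is the unique equilibrium, and so $E[a]\le0$. Thus
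\begin{equation}\label{E:farkas}
E[a]>0\quad\Longrightarrow\quad E[b]\ge0 .
\end{equation}

If $a\le0$ everywhere, then $W$ varies by at most $\e$ in $r_i$. In that case $d(W)\le\e/2$ and we are done. Otherwise let $\lambda_i=\inf\{b(t)/a(t):a(t)>0\}$, which is non-negative by \eqref{E:farkas}. We claim that $b\ge\lambda_ia$ everywhere. Only a triple $t$ with $a(t)\le0$ needs an argument. If $a(t')>0$, then \eqref{E:farkas} gives $b(t)+sb(t')\ge0$ for all $s>-a(t)/a(t')$. Hence $b(t)\ge a(t)b(t')/a(t')$, and letting $b(t')/a(t')\to\lambda_i$ proves the claim.

Since $x$ and $y$ can be exchanged, $f_i-\lambda_iW$ varies by at most $\lambda_i\e$ in $r_i$. So there is a function $h_i(r_{-i})$ with
\[
|f_i-\lambda_iW-h_i|\le\lambda_i\e/2 .
\]
As $f$ is non-trivial, $\lambda=\sum_i\lambda_i>0$. Summing over $i$ gives $|W-(1-\sum_ih_i)/\lambda|\le\e/2$. By Remark \ref{R:cont}, $d(W)\le\e/2$.
\end{proof}

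\begin{theorem}\label{T:closed}
Let $k\ge2$ and let $u$ be continuous.
\begin{enumerate}
\item[(a)] $R_k(u)=0$ if and only if $u$ is a polynomial of degree less than $k$.
\item[(b)] If $u'(y)=\int_{[0,\infty)}e^{-ty}\,\nu(dt)$ for a finite positive measure $\nu$, then
\[
R_k(u)=2^{1-k}\Big|\sum_{j=0}^k(-1)^j\binom kj u(j/k)\Big| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The alternating sum over the vertices of a box vanishes on $\HH$. The box with vertex set $\{y,y+kh\}^k\subset Q$ therefore gives
\begin{equation}\label{E:box}
d(W)\ge2^{-k}\Big|\sum_{j=0}^k(-1)^j\binom kju(y+jh)\Big| .
\end{equation}
If $d(W)=0$, all $k$-th differences of the continuous function $u$ vanish, so $u$ is a polynomial of degree less than $k$. Conversely, a monomial of degree less than $k$ omits a variable. This proves (a).

For (b), write $W=u(0)+\int W_t\,\nu(dt)$, where $W_t=(1-e^{-tS/k})/t$ and $W_0=S/k\in\HH$. With $c=(1+e^{-t/k})/2$, the function $e^{-tS/k}-\prod_j(e^{-tr_j/k}-c)$ belongs to $\HH$. Hence
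\[
d(W)\le2^{-k}\int_{(0,\infty)}\frac{(1-e^{-t/k})^k}{t}\,\nu(dt).
\]
This is the right-hand side of \eqref{E:box} for $y=0$ and $h=1/k$. Now apply Theorem \ref{T:formula}.
\end{proof}

Part (b) covers constant absolute risk aversion. It also covers constant relative risk aversion when gross returns are bounded away from zero. For logarithmic utility and gross returns in $[1/2,3/2]$, the minimax loss is about $0.144$ with two firms, $0.022$ with three, and $0.00063$ with five.

\subsection{Bonus plans for concave utilities}\label{S:upper}

For a concave Lipschitz utility $u$, let $D=u'_+(0)-u'_-(1)$ be the total fall in marginal utility.

\begin{theorem}\label{T:upper}
There are absolute constants $C$ and $k_0$ such that the following hold for every $k\ge k_0$ and every concave Lipschitz $u$.
\begin{enumerate}
\item[(a)] $R_k(u)\le 5D/(k\log k)$.
\item[(b)] There is a continuously differentiable bonus plan under which every portfolio market has an equilibrium, possibly mixed, and every correlated equilibrium of every portfolio market loses at most
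\[
C D\,\frac{\log\log k}{k\log k}.
\]
\end{enumerate}
\end{theorem}

We need three lemmas. The first reduces part (b) to a pointwise inequality.

\begin{lemma}\label{L:foc}
Suppose that $g_1,\dots,g_k\in C^1(Q)$ sum to zero and that
\begin{equation}\label{E:super}
W(r')-W(r)\le\sum_i\partial_ig_i(r)\,(r_i'-r_i)+\delta\qquad\text{for all }r,r'\in Q.
\end{equation}
For small $\lambda>0$, $f_i=1/k+\lambda g_i$ is a bonus plan. Under this plan every portfolio market has an equilibrium, and each of its correlated equilibria loses at most $\delta$.
\end{lemma}

\begin{proof}
Payoffs are continuous and action sets are compact metric spaces, so a mixed equilibrium exists \citep{Glicksberg}. Let $X$ be drawn from a correlated equilibrium and let $Y$ be an optimal profile. Firm $i$ does not gain by replacing its recommendation $X_i$ with $(1-t)X_i+tY_i$. Differentiating at $t=0$ gives $E[\partial_ig_i(X)(Y_i-X_i)]\le0$. Sum over $i$ and use \eqref{E:super}.
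\end{proof}

\begin{remark}
Let $p$ be a polynomial of degree less than $k$. Write $P=p(S/k)=\sum_ih_i(r_{-i})$ with polynomials $h_i$, and take $g_i=P-kh_i$, as in \eqref{E:groves}. If $u=p$ is concave, then \eqref{E:super} holds with $\delta=0$. If $u\in C^2$ and $u''\le-m<0$, it holds with $\delta=\|u'-p'\|_\infty^2/(2m)$. The construction below is needed for utilities that polynomials approximate poorly.
\end{remark}

In the rest of this subsection $k$ is large, and constants are absolute unless a subscript $n$ indicates otherwise. Put $L=\frac14\log k$. Fix a smooth convex function $\vartheta$ with $\vartheta(t)=0$ for $t\le-1$ and $\vartheta(t)=t$ for $t\ge1$. Then $\vartheta(t)\ge\max(t,0)$ and $0\le\vartheta'\le1$. For $r\in Q$, $\zeta\in\C$ and $\xi\in\R$, define
\[
\varphi_r(\zeta)=\frac1k\sum_je^{\ii\zeta r_j},\qquad
V_r(\zeta)=\vartheta\big(L+\log|\varphi_r(\zeta)|\big)-L,\qquad
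a_\xi(r)=1+\frac{V_r(\xi)}L ,
\]
with $V_r=-L$ at the zeros of $\varphi_r$. On the real line, $\max(-L,\log|\varphi_r|)\le V_r\le0$. So $a_\xi(r)\in[0,1]$ is a filter that removes the frequencies at which the empirical characteristic function $\varphi_r$ is small. For $G\in C(Q)$, let
\[
(\II G)(r)=\sum_i\int_0^{r_i}G(s,r_{-i})\,ds .
\]
Up to an element of $\HH$, this is the total payment needed to give every firm the marginal reward $G$. The next lemma shows that the filtered frequencies can be financed almost exactly.

\begin{lemma}\label{L:wave}
For all large $k$ and all $\xi\in\R$,
\[
d\big(e^{\ii\xi S}a_\xi\big)\le k^{-12}\qquad\text{and}\qquad d\big(\II(e^{\ii\xi S}a_\xi)\big)\le k^{-12}.
\]
\end{lemma}

\begin{proof}
Put $z_j=e^{\ii\xi r_j}$, $w=\sum_jz_j$ and $B=k^{3/4}$. For $a\in C(Q)$ let $\Delta_ja(r)=a(r)-a(0,r_{-j})$. For a set $J$ of firms let $\Delta_J=\prod_{j\in J}\Delta_j$, and define
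\[
\|a\|_{(n)}=\max_{|J|\le n}B^{|J|}\,\|\Delta_Ja\|_\infty .
\]
The product rule for differences gives $\|ab\|_{(n)}\le C_n\|a\|_{(n)}\|b\|_{(n)}$.

Setting $r_j=0$ adds $1-z_j$ to $w$, whatever the other coordinates are. Hence, if $\alpha$ is a smooth function on $\C$ whose derivatives of each positive order are bounded, then $|\Delta_J\alpha(w/B)|=O(B^{-|J|})$ for $J\ne\emptyset$. The implied constant depends only on $|J|$ and on those bounds. We have $a_\xi=\vartheta(\log|w/B|)/L$ and $0\le a_\xi\le1$. So $\|a_\xi\|_{(n)}\le C_n$, and $a_\xi=0$ where $|w|\le B/e$.

Fix a smooth function $\gamma$ on $\C$, bounded together with each of its derivatives, such that $\gamma(z)=1/\bar z$ for $|z|\ge1/10$. If $a$ vanishes where $|w|<B/10$, put
\[
b=a\,\gamma(w/B)/B,\qquad Ta=\sum_j\bar z_j\,\Delta_jb .
\]
Then $a=\bar wb$, and therefore
\[
e^{\ii\xi S}a-e^{\ii\xi S}\,Ta=\sum_je^{\ii\xi(S-r_j)}\,b(0,r_{-j})\in\HH .
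\]
For every $J$ and $j$ we have $\Delta_J(\bar z_j\Delta_jb)=\bar z_j\Delta_{J\cup\{j\}}b$. When $j\in J$, this holds because $\Delta_jb$ vanishes at $r_j=0$. It follows that
\[
\|Ta\|_{(n)}\le(k/B+n)\,\|b\|_{(n+1)}\le C_n\frac{k}{B^2}\,\|a\|_{(n+1)}=C_nk^{-1/2}\|a\|_{(n+1)} .
\]
If $a$ vanishes where $|w|<t$, then $Ta$ vanishes where $|w|<t-2$. So for large $k$ we may apply $T$ thirty times to any $a$ that vanishes where $|w|<B/5$. This gives
\begin{equation}\label{E:iterate}
d\big(e^{\ii\xi S}a\big)\le Ck^{-15}\|a\|_{(30)} .
\end{equation}
Taking $a=a_\xi$ proves the first claim.

For the second, $\II(e^{\ii\xi S}a_\xi)=e^{\ii\xi S}\tilde a$, where
\[
\tilde a(r)=\sum_i\int_0^{r_i}e^{\ii\xi(s-r_i)}a_\xi(s,r_{-i})\,ds .
\]
This function vanishes where $|w|<B/e-2$. Let $|J|\le n$. Applied to the $i$-th term, $\Delta_J$ gives at most $C_nB^{-|J|}$ if $i\notin J$, and at most $C_nB^{1-|J|}$ if $i\in J$. Hence $\|\tilde a\|_{(n)}\le C_nk$, and \eqref{E:iterate} applies again.
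\end{proof}

The third lemma shows that the filter removes little, uniformly in $r$.

\begin{lemma}\label{L:log}
For every $r\in Q$, the function $V=V_r$ is smooth and even on $\R$, $V(0)=0$, and:
\begin{enumerate}
\item[(i)] $|V'(\xi)|\le|\xi|$ for $|\xi|\le1$;
\item[(ii)] $\int_\R|V(\xi)|\,\xi^{-2}\,d\xi\le\pi$;
\item[(iii)] if $T\ge1$ and $\psi$ is a Lipschitz function supported in $[-T,T]$ with $|\psi|\le1$ and $|\psi'|\le1/T$, then
\[
\Big|\int\psi(\xi)V'(\xi)e^{\ii\xi x}\,d\xi\Big|\le CT\qquad\text{for all }x\in\R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_r$. The function $V$ is smooth on $\C$ because it is constant near the zeros of $\varphi$. We have $|\varphi(\xi)|^2=k^{-2}\sum_{j,l}\cos\xi(r_j-r_l)$. This is even, and on $[-1,1]$ it is at least $\cos1>1/2$ and has derivative of modulus at most $|\xi|$. This gives (i).

The function $\varphi$ is holomorphic and bounded by $1$ in the upper half-plane, and $\varphi(\ii y)\ge e^{-y}$ for $y>0$. The Poisson inequality for bounded holomorphic functions gives
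\[
-y\le\log|\varphi(\ii y)|\le\frac1\pi\int\frac{y\,\log|\varphi(\xi)|}{\xi^2+y^2}\,d\xi .
\]
Divide by $y$, let $y\downarrow0$, and use $|V|\le-\log|\varphi|$ to obtain (ii).

For (iii), note that $V$ is subharmonic on $\C$, being a convex non-decreasing function of $\log|\varphi|$. Also $V(\zeta)\le|\zeta|$. Let $\mu$ be its Riesz measure, which has a smooth density, and let $U=\{|\zeta|<2T\}$. Jensen's formula on the circle of radius $4T$ gives $\mu(U)\le4T/\log2$. The Poisson--Jensen formula reads
\[
V(z)=h(z)+\int_U\log\Big|\frac{2T(z-\zeta)}{4T^2-\bar\zeta z}\Big|\,\mu(d\zeta),
\]
where $h$ is the Poisson integral of $V$ over $\partial U$. On $\partial U$, the function $V$ is at most $2T$ and has non-negative mean, so $|V|$ has mean at most $4T$. Thus $|\nabla h|\le C$ on $\{|z|\le T\}$. There the gradient of $\log|4T^2-\bar\zeta z|$ is at most $1/T$. Consequently,
\[
V'(\xi)=\int_U\operatorname{Re}\frac1{\xi-\zeta}\,\mu(d\zeta)+O(1)\qquad(|\xi|\le T).
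\]
It remains to show that, for $\zeta=s+\ii y\in U$ with $y\neq0$, the integral
\[
\int_{-3T}^{3T}\psi(s+t)\,e^{\ii tx}\frac{t}{t^2+y^2}\,dt
\]
is bounded by an absolute constant. Replacing $\psi(s+t)$ by $\psi(s)$ changes it by at most $6$. The result is
\[
2\ii\,\psi(s)\int_0^{3T}\frac{\sin tx}{t}\cdot\frac{t^2}{t^2+y^2}\,dt .
\]
The second factor is monotone with values in $[0,1]$, and the integrals of $\sin(tx)/t$ over intervals are uniformly bounded. The second mean value theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $\nu=-u''$, a positive measure of mass $D$ on $(0,1)$. Then
\begin{equation}\label{E:mix}
W=(\text{an affine function of }S)-\frac1{2k}\int|S-kt|\,\nu(dt).
\end{equation}
We treat one kink at a time. Fix $\theta\in[0,k]$ and write $x(r)=S(r)-\theta$, so that $|x(r)|\le k$.

\emph{Part (a).} From $\pi|x|=\int(1-\cos\xi x)\,\xi^{-2}\,d\xi$ we get
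\[
\pi|x(r)|=\int\frac{1-a_\xi(r)\cos\xi x(r)}{\xi^2}\,d\xi+\frac1L\int\frac{V_r(\xi)\cos\xi x(r)}{\xi^2}\,d\xi .
\]
By Lemma \ref{L:log}(ii), the second term is at most $\pi/L$ in modulus. By Lemmas \ref{L:wave} and \ref{L:log}(i), the numerator in the first term has distance at most $\min(k^{-12},Ck^2\xi^2)$ from $\HH$. Hence
\begin{equation}\label{E:kink}
d(|S-\theta|)\le\frac1L+Ck^{-5}\le\frac5{\log k}.
\end{equation}
Together with \eqref{E:mix} and Theorem \ref{T:formula}, this proves (a).

\emph{Part (b), Step 1: a filtered sign function that does not overshoot.} Let $\sigma\ge2$ and $\beta(\xi)=\max(1-|\xi|/\sigma,0)$. For $r\in Q$ and $x\in\R$, define
\[
G_r(x)=\frac1\pi\int\frac{\sin\xi x}{\xi}\,\beta(\xi)\,a_\xi(r)\,d\xi=G^0(x)+E_r(x),
\]
where
\[
G^0(x)=\frac2\pi\int_0^{\sigma x}\frac{1-\cos t}{t^2}\,dt,\qquad
E_r(x)=\frac1{\pi L}\int\frac{\sin\xi x}{\xi}\,\beta(\xi)V_r(\xi)\,d\xi .
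\]
Both functions are odd. The function $\frac2\pi\int_s^\infty(1-\cos t)t^{-2}dt$ is positive and continuous on $[0,\infty)$ and is asymptotic to $2/(\pi s)$. So there are constants $0<c_0\le1\le C_0$ with
\begin{equation}\label{E:slack}
\frac{c_0}{1+\sigma x}\le1-G^0(x)\le\frac{C_0}{1+\sigma x}\qquad(x\ge0).
\end{equation}

We show that $E_r$ fits within this slack. Lemma \ref{L:log}(ii) gives $|E_r|\le\sigma/L$. Integration by parts gives
\[
\frac{\pi L}{2}\,xE_r(x)=-\int_0^\sigma\frac{V_r(\xi)}{\xi^2}\cos\xi x\,d\xi+\int_0^\infty\frac{\beta(\xi)}{\xi}\,V_r'(\xi)\cos\xi x\,d\xi .
\]
The first integral is bounded by Lemma \ref{L:log}(ii). Split the second by the piecewise linear partition of unity with nodes $1/2,1,2,4,\dots$. The piece supported in $[0,1]$ is bounded by Lemma \ref{L:log}(i). For $j\ge1$, the piece of $\beta(\xi)/\xi$ supported in $[2^{j-2},2^j]$ is $C2^{-j}$ times a function $\psi$ as in Lemma \ref{L:log}(iii), with $T=2^j$. It therefore contributes $O(1)$. Only $O(\log\sigma)$ pieces are non-zero. Thus
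\[
(1+\sigma|x|)\,|E_r(x)|\le C\,\frac{\sigma\log\sigma}{L}.
\]
Take $\sigma=c_1L/\log L$, with $c_1$ so small that the right-hand side is at most $c_0$. For large $k$ we have $\sigma\ge2$. By \eqref{E:slack} and oddness, $|G_r(x)|\le1$ and $xG_r(x)\ge|x|-2C_0/\sigma$ for all $x$. So the continuous function $G(r)=G_r(x(r))$ satisfies
\begin{equation}\label{E:sign}
|G(r)|\le1,\qquad x(r)\,G(r)\ge|x(r)|-2C_0/\sigma .
\end{equation}

\emph{Step 2: balancing the budget.} We have $\|\II(a_\xi\sin\xi x)\|_\infty\le k^2|\xi|$. Together with Lemma \ref{L:wave}, this gives
\[
d(\II G)\le\frac1\pi\int_{-\sigma}^{\sigma}\frac{\min(k^2|\xi|,k^{-12})}{|\xi|}\,d\xi<k^{-10}.
\]
So there are continuous functions $h_i(r_{-i})$ such that the functions
\[
v_i(r)=\int_0^{r_i}G(s,r_{-i})\,ds-h_i(r_{-i})
\]
satisfy $\partial_iv_i=G$, and their sum $v$ satisfies $\|v\|_\infty\le k^{-10}$.

We smooth the imbalance $v$ before dividing it among the firms. Let $\tau=k^{-3}$, and fix a smooth probability density $\rho$ with compact support in $(0,1)$. For $g\in C(Q)$ put
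\[
g^*(r)=\int_Qg\big((1-\tau)r+\tau y\big)\prod_j\rho(y_j)\,dy .
\]
Then $g^*\in C^1(Q)$ and $|\partial_ig^*|\le C\|g\|_\infty/\tau$. Define
\[
g_i=-\frac{v_i^*-v^*/k}{1-\tau}.
\]
These functions sum to zero, and $\partial_ig_i=-G^*+O(k^{-8})$.

Smoothing moves $S$ by at most $k^{-2}$. So \eqref{E:sign} gives $|G^*|\le1$ and $x(r)G^*(r)\ge|x(r)|-C/\sigma$. For $r,r'\in Q$ it follows that
\[
-|x(r')|+|x(r)|\le-G^*(r)\big(x(r')-x(r)\big)+\frac C\sigma\le\sum_i\partial_ig_i(r)(r_i'-r_i)+\frac{C'}\sigma .
\]
Thus the objective $-|S-\theta|$ satisfies \eqref{E:super} with $\delta=C'/\sigma$.

\emph{Step 3: superposition.} Condition \eqref{E:super} is preserved under non-negative linear combinations of the triples $(W,g,\delta)$. An affine objective $bS+b'$ satisfies it with $\delta=0$ and $g_i=b\,(r_i-\frac1{k-1}\sum_{j\ne i}r_j)$. By \eqref{E:mix}, a piecewise linear concave $u$ therefore satisfies it with $\delta=C'D/(2k\sigma)$.

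A general $u$ is within $D/k^2$ of a piecewise linear interpolant, whose fall in marginal utility is at most $D$. Using the functions $g_i$ of the interpolant increases $\delta$ by at most $2D/k^2$. Since $1/\sigma=O(\log\log k/\log k)$, Lemma \ref{L:foc} proves (b).
\end{proof}

\subsection{A lower bound in portfolio markets}\label{S:lower}

The lower bound in Theorem \ref{T:formula} uses a firm with two indivisible actions. A firm that can mix its assets might settle on a harmless compromise. For a kinked utility, no plan can exploit this to improve the order of the loss.

\begin{theorem}\label{T:lower}
Let $u$ be concave, Lipschitz, and not differentiable at some $\theta\in(0,1)$. There are $c>0$ and $k_1$, depending only on $u$, with the following property. For every $k\ge k_1$ and every non-trivial bonus plan, there is a portfolio market in which every equilibrium loses at least $c/(k\log k)$. In this market one firm has two assets and each other firm has one. In particular, $R_k(u)=\Theta(1/(k\log k))$.
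\end{theorem}

In this subsection $k$ is large, and constants may depend on $u$ but not on $k$ or on the plan. Put $F=kW$. This function is Lipschitz in each coordinate, uniformly in $k$. Put $\kappa=\frac12\min(\theta,1-\theta)$. We first construct a smooth substitute for the alternating sum of Section \ref{S:example}.

\begin{lemma}\label{L:density}
There are a number $\ell$ of order $1/\log k$ and a smooth real function $M$, supported in $[\kappa,1-\kappa]^k$, such that for every $i$:
\begin{enumerate}
\item[(i)] $\int_0^1M(s,r_{-i})\,ds=0$ for all $r_{-i}$;
\item[(ii)] the function $m_i(r)=-\int_0^{r_i}M(s,r_{-i})\,ds$ satisfies $\|\partial_i^jm_i\|_1\le C\ell^{1-j}$ for $j=0,1,2,3$;
\item[(iii)] $\int_QFM\ge c\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth even probability density $p$, supported in $[-\kappa/2,\kappa/2]$, whose characteristic function $\hat p$ is non-negative. Let $n$ be the least even integer above $5\log k$, and let $\ell=\kappa/(2en)$. Let $q$ be the convolution of $p$ with $n$ uniform densities on $[-\kappa/(2n),\kappa/(2n)]$. Then $q$ is even and supported in $[-\kappa,\kappa]$, and its first two derivatives have bounded $L^1$ norms. Moreover,
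\[
0\le\hat q\le\hat p,\qquad\hat q(\xi)\ge1-\kappa^2\xi^2/2,\qquad\hat q(\xi)\le e^{-n}\le k^{-5}\ \text{ for }|\xi|\ge1/\ell .
\]
Let $q_N$ be the $N$-fold convolution of $q$. Fourier inversion and the first two bounds give
\begin{equation}\label{E:llt}
q_N\le q_N(0),\qquad cN^{-1/2}\le q_N(0)\le CN^{-1/2},\qquad|q_N'|\le C/N .
\end{equation}

Fix a smooth even function $\chi\ge0$, not identically zero, supported in $\{1\le|\xi|\le2\}$. Let $K(s)=\int\chi(\xi)e^{\ii\xi s}d\xi$. Both $K$ and its antiderivative $K_1(s)=\int_{-\infty}^sK$ are Schwartz functions. Write $x_j=r_j-\theta$, $x=\sum_jx_j$ and $Z=\ell/\sqrt k$. Define
\[
M(r)=\frac1Z\prod_jq(x_j)\int\chi(\xi)\prod_j\big(e^{\ii\xi x_j/\ell}-\hat q(\xi/\ell)\big)\,d\xi .
\]
This function is real, and (i) holds because each factor in the last product has mean zero under $q$. Expanding the product gives
\[
M=\frac1Z\prod_jq(x_j)\,\big(K(x/\ell)+\mathcal E\big),\qquad|\partial_i^j\mathcal E|\le C\ell^{-j}k^{-4}\quad(j=0,1,2).
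\]
The term $\mathcal E$ contributes $O(k^{-2})$ to each quantity in (ii) and (iii), so we may ignore it.

By \eqref{E:llt}, $\int|\Phi((s+y)/\ell)|\,q_{k-1}(y)\,dy\le CZ\|\Phi\|_1$ for every integrable $\Phi$ and every $s$. With the product rule, this gives $\|\partial_i^jM\|_1\le C\ell^{-j}$ for $j\le2$, which is (ii) for $j\ge1$. For $j=0$, put $y=x-x_i$ and integrate by parts:
\[
\int_{-\infty}^{x_i}K\Big(\frac{s+y}\ell\Big)q(s)\,ds=\ell K_1\Big(\frac x\ell\Big)q(x_i)-\ell\int_{-\infty}^{x_i}K_1\Big(\frac{s+y}\ell\Big)q'(s)\,ds .
\]
The same estimate, with $\Phi=K_1$, gives $\|m_i\|_1\le C\ell$.

For (iii), we may subtract the constant $ku(\theta)$ from $F$. The main term of $\int FM$ is then
\[
\ell\sqrt k\,q_k(0)\int\frac{u(\theta+\ell s/k)-u(\theta)}{\ell/k}\,K(s)\,\frac{q_k(\ell s)}{q_k(0)}\,ds .
\]
Let $J_u=u'_-(\theta)-u'_+(\theta)>0$. By \eqref{E:llt}, dominated convergence and the evenness of $K$, the integral tends to
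\[
-\frac{J_u}2\int|s|K(s)\,ds=J_u\int\frac{\chi(\xi)}{\xi^2}\,d\xi>0 .
\]
The equality follows from $\pi|s|=\int(1-\cos\xi s)\xi^{-2}d\xi$. Since $\sqrt k\,q_k(0)\ge c$, this proves (iii).
\end{proof}

A plan need not have derivatives, so we measure the strength of its incentives in another way. For a closed interval $J$ of positive length, let $J'$ be its middle third. For a bounded Borel function $g$ on $Q$, define
\[
\Lambda_i(g)=\sup_{r_{-i}}\ \sup_{J\subset[0,1],\ |J|\le3\ell}\Big(\sup_{s\in J}g(s,r_{-i})-\frac1{|J'|}\int_{J'}g(s,r_{-i})\,ds\Big).
\]
This number is finite. If it is zero, then each $g(\cdot,r_{-i})$ is constant almost everywhere near every point of $(0,1)$, and hence on $[0,1]$. Also put
\[
[\psi]_i=\ell^{-1}\|\psi\|_1+\|\partial_i\psi\|_1+\ell\,\|\partial_i^2\psi\|_1 .
\]

\begin{lemma}\label{L:osc}
If $\psi$ is a Borel function that is smooth in $r_i$ and vanishes unless $r_i\in[2\ell,1-2\ell]$, and $[\psi]_i<\infty$, then $|\int_Qg\,\partial_i\psi|\le3\Lambda_i(g)\,[\psi]_i$.
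\end{lemma}

\begin{proof}
By Fubini's theorem we may fix $r_{-i}$. Write $\Lambda=\Lambda_i(g)$, and consider the intervals $I_n=[n\ell,(n+1)\ell]$ that meet the support of $\psi$. Let $b_n$ be the mean of $g$ on $I_n$, and let $s_n$ be its supremum on $I_{n-1}\cup I_n\cup I_{n+1}$. Then $0\le s_n-b_n\le\Lambda$. So adjacent means differ by at most $\Lambda$, and $\int_{I_n}|g-b_n|\le2\ell\Lambda$. Summation by parts gives
\[
\Big|\int g\psi'\Big|\le2\ell\Lambda\sum_n\sup_{I_n}|\psi'|+\Lambda\sum_n|\psi(n\ell)| .
\]
Now apply $\sup_{I_n}|\phi|\le\ell^{-1}\int_{I_n}|\phi|+\int_{I_n}|\phi'|$ to $\phi=\psi'$ and to $\phi=\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
\emph{Choosing the firm.} Since the pool is fixed, $\sum_i\int f_iM=\int M=0$. As $M=-\partial_im_i$, Lemma \ref{L:osc} shows that $\int f_iM=0$ whenever $\Lambda_i(f_i)=0$. The plan is non-trivial, so $\Lambda_i(f_i)>0$ for some $i$. Hence there is a firm $i$ with
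\begin{equation}\label{E:firm}
\Lambda:=\Lambda_i(f_i)>0\qquad\text{and}\qquad\int f_iM\le0 .
\end{equation}
This firm will have two assets $X$ and $Y$, and will choose a portfolio $(1-t)X+tY$. We describe the market by two groups of states, and normalize their total mass at the end.

\emph{First group.} Let $\e\in(0,1)$ be a small constant, to be chosen later; the constants $c$, $C$ and $C_1$ below do not depend on it. Rescale a fixed smooth probability density on $[-1,1]$ to $[-\e\ell,\e\ell]$. Convolve the positive and negative parts of $m_i$ with it in the coordinate $r_i$, and call the results $p_+$ and $p_-$. By Lemma \ref{L:density}(ii),
\begin{equation}\label{E:pm}
\|p_+\|_1+\|p_-\|_1\le C\ell,\qquad[p_+-p_--m_i]_i\le\e\ell\,[\partial_im_i]_i\le C\e,\qquad[\partial_ip_\pm]_i\le\frac C{\e^3\ell}.
\end{equation}
Let $v=\e^4\ell$. The first group consists of the states $(r,\pm)$, with density $p_\pm(r)$. In such a state $X=r_i$, $Y=r_i\pm v$, and the other firms return $r_{-i}$.

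For a bounded Borel function $g$, the integral of $g$ over this group under the portfolio $t$ is $\Psi_g(tv)$, where
\[
\Psi_g(s)=\int_Q\big(p_+(r_i-s,r_{-i})+p_-(r_i+s,r_{-i})\big)\,g(r)\,dr .
\]
For large $k$ and $0\le s\le v$, the supports stay within $\{2\ell\le r_i\le1-2\ell\}$. Lemma \ref{L:osc} and \eqref{E:pm} give $|\Psi_g'(0)-\int gM|\le C\e\Lambda_i(g)$ and $|\Psi_g''|\le C\Lambda_i(g)/(\e^3\ell)$. Therefore
\begin{equation}\label{E:slope}
\Big|\Psi_g'(s)-\int gM\Big|\le C_1\e\,\Lambda_i(g)\qquad(0\le s\le v).
\end{equation}

\emph{Second group.} By the definition of $\Lambda$, there are returns $z$ of the other firms and an interval $J$ with $|J|\le3\ell$, such that the mean of $f_i(\cdot,z)$ on $J'$ is at most $s^*-\Lambda/2$, where $s^*=\sup_Jf_i(\cdot,z)$. Choose $x_0\in J$ with $f_i(x_0,z)\ge s^*-\Lambda/12$. The second group has mass $\gamma=13C_1\e v$. In it $X=x_0$, $Y$ is uniform on $J$, and the other firms return $z$.

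If $t\ge2/3$, the return of Firm $i$ in this group is uniform on a subinterval of $J$ that contains $J'$. Its mean bonus there is thus at most $s^*-\Lambda/6$. This is at least $\Lambda/12$ less than at $t=0$.

\emph{The loss.} By \eqref{E:firm} and \eqref{E:slope}, moving from $0$ to any $t\ge2/3$ changes the unnormalized payoff of Firm $i$ by at most
\[
C_1\e v\Lambda-\gamma\Lambda/12<0 .
\]
So every best reply has $t<2/3$.

On the other hand, $\Lambda_i(F)\le C\ell$, and $F$ varies by at most $C\ell$ in the second group. By Lemma \ref{L:density}(iii) and \eqref{E:slope}, moving from any $t<2/3$ to $1$ increases the unnormalized integral of $F$ by at least
\[
\frac v3\,(c\ell-C\e\ell)-C\gamma\ell\ \ge\ \frac{cv\ell}6,
\]
once $\e$ is a sufficiently small constant. The total mass of the states is at most $C\ell$. After normalization, every best reply therefore forgoes at least a constant multiple of $v=\e^4\ell$ in $E[F]$. Since $W=F/k$ and $\ell$ is of order $1/\log k$, the lower bound follows. The last assertion of the theorem follows from Theorem \ref{T:upper}(a).
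\end{proof}

\section{Conclusions and additional comments}\label{S:conclusion}

With bounded returns, a fixed bonus pool costs a risk-neutral DM nothing. A risk-averse DM pays for the part of her objective that depends jointly on all the firms. This cost is small for the standard utilities even with a few firms. Among concave Lipschitz utilities, its largest order is attained by those with an interior kink.

For kinked utilities in portfolio markets, the optimal loss has order exactly $1/(k\log k)$ at the best equilibrium. When all equilibria must be good, our bounds differ by the factor $\log\log k$, and we do not know whether this factor is necessary. It comes from summing over dyadic ranges of frequencies in Step 1 of the proof of Theorem \ref{T:upper}(b). We also do not know whether the same guarantee can be combined with the existence of a pure equilibrium in every portfolio market.

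As in \cite{LL15}, actions are costless, so the size of the stakes plays no role. Our plans may require a very small multiplier $\lambda$. If firms had to pay for information, the DM would face a trade-off between the accuracy of the incentives and their strength, which we have not studied.

\end{document}
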